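# Calibrated Recommendations as a Competitive Exclusion Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration is meant to stop a recommender from crowding out a user's minority interests. Its target, however, is the user's history, and the recommendations feed that history. We determine how many interests can survive this loop. We consider lists of $n$ slots over $c\ge n$ disjoint categories, calibrated in expectation. Scores are bounded, and each category carries a persistent, independent score error of density at most $1/\delta$. For the KL objective of Abdollahpouri et al. with relevance weight $\beta\le1$, i.i.d. sessions of finitely many types, and a history of consumption counts, the history converges to a limit that does not depend on where it started. The expected number of surviving categories is

$$O\Big(\min\Big\{c,\ \sqrt{nc/(\beta\delta)},\ n^{1/3}(c/\delta)^{2/3}\Big\}\Big).$$

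This bound is attained whenever $n$ is an even divisor of $c$ and $\delta\le1/2$. The bound $O(n^{1/3}(c/\delta)^{2/3})$ extends to arbitrary session sequences fixed independently of the errors, to recency-weighted histories, and to other smooth divergences when $\beta$ is small enough. It follows from a general competitive exclusion principle that assumes neither equilibrium nor stationarity.

**CCS CONCEPTS:** • Information systems → Personalization.

**KEYWORDS:** recommender systems, calibration, feedback loops, competitive exclusion

## 1 INTRODUCTION

Recommender systems that optimize only for accuracy tend to amplify a user's main interests. Steck [16] proposed *calibration* as a remedy: the categories in a recommended list should appear in about the same proportions as in the user's history. One motivation was to prevent a gradual narrowing of the user's interests.

Algorithmic work has concentrated on computing one calibrated list. Steck used a greedy method, and Seymen et al. [14] used mixed integer programming. Kleinberg, Ryu, and Tardos [10] gave approximation algorithms for decaying attention. Abdollahpouri et al. [1] gave a minimum-cost flow formulation that finds the exact optimum when each item has one category. They left the design of the target, including the use of recency, to future work.

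All of these guarantees treat the target as fixed. In a deployed system, today's list becomes part of tomorrow's target. Feedback has been studied in other models, including users whose preferences change [8, 9] and markets driven by popularity [17]. Those results do not say how many interests calibration can protect.

Consider a user who wants podcasts in 80% of sessions and music in 20%, and suppose the scores identify the current wish perfectly. Without calibration, the history converges to 80/20. We show that with ten slots and lists calibrated in expectation at weight $\lambda=0.9$, the share of music converges to zero.

In this example the user's changing wishes are too weak to rescue the minority interest. Other patterns of relevance can sustain several interests, so the real question is how many the most favorable pattern can sustain.

Our contributions are as follows. The first three concern lists calibrated in expectation, and the counts assume random persistent score errors.

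- For i.i.d. sessions and the KL objective of [1], we identify the long-run history. It does not depend on the initial history.
- For relevance weight at most one, we bound the expected number of survivors. A matching construction shows that the dependence on all four parameters is optimal.
- For fixed list length, relevance weight, and error level, we show that only $O(c^{2/3})$ of $c$ interests are retained under any session sequence fixed independently of the errors.
- For the deterministic lists of [1], we prove a similar bound when lists are long and scores depend only on the category. Under recency weighting and fresh score noise, we prove collapse to one category.

## 2 CALIBRATION OVER REPEATED SESSIONS

There are $c\ge2$ categories and $n$ slots. We assume $n\le c$ except in Theorem 4.5. Logarithms are natural.

**Sessions.** A session consists of finitely many candidate items and a relevance $A_{ij}\in[0,1]$ for item $i$ in slot $j$. Item $i$ belongs to one category $k(i)$. Every category has at least $n$ candidates, so no interest is lost through lack of supply.

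The recommender uses the scores $A_{ij}+b_{k(i)}$, where $b_k\in[0,1]$ is a persistent error for category $k$. We call the errors *$\delta$-random* if they are independent of each other and of the sessions, and each has density at most $1/\delta$. Errors uniform on $[0,\delta]$ are an example. As in smoothed analysis [15], this excludes exact ties while leaving the matrices arbitrary.

**Lists.** A distribution over lists is described by a matrix $X\ge0$ with column sums one and row sums at most one. Every such matrix is a mixture of lists. Its average score and category distribution are

$$R(X)=\frac1n\sum_{i,j}(A_{ij}+b_{k(i)})X_{ij},\qquad q_k=\frac1n\sum_{i:k(i)=k}\sum_jX_{ij}.$$

Given a target distribution $p$, the recommender maximizes

$$\beta R(X)-\sum_kp_k\,f(q_k/p_k).\tag{1}$$

We call $f(x)=x\log x$ the *KL objective*, since its penalty is $D_{KL}(q\|p)$. With $\beta=n(1-\lambda)/\lambda$, it is the objective of [1] divided by $\lambda$.

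The algorithm of [1] optimizes over integral $X$. Unless stated otherwise, we optimize over all $X$ and sample a list, which we call *calibration in expectation*. This lets even a short list give every category a positive chance of appearing.

We call a convex $f$ *$\beta$-regular* if it has a continuous positive second derivative on $(0,\infty)$ and the range of $\phi=f'-f'(1)$ contains $[-2\beta,2\beta]$. We define $f(0)$ by its limit. The KL objective has $\phi=\log$ and is regular for every $\beta$. The opposite direction of KL, $f(x)=-\log x$, and the squared Hellinger distance, $f(x)=(\sqrt x-1)^2$, are regular for $\beta<1/2$.

**Histories.** We consider two ways to update the target $p_t$. The initial history is fixed and has full support.

- **Counts.** The user consumes the item in a uniformly random slot, and the integer count $N_{t,k}$ of its category increases by one. The target is $p_{t,k}=N_{t,k}/N_t$, where $N_t=\sum_kN_{t,k}$. We put $\eta_t=1/N_t$.
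- **Recency.** For a fixed $\eta\in(0,1)$, the target is $p_{t+1}=(1-\eta)p_t+\eta q_t$. We put $\eta_t=\eta$.

In both cases $\tau_T=\sum_{t\le T}\eta_t$ is deterministic and tends to infinity. We write $\rho_k=q_k/p_k$.

## 3 COMPETITIVE EXCLUSION FOR CALIBRATION

The competitive exclusion principle of ecology says that $d$ limiting factors generically support at most $d$ species at equilibrium [11]. Fluctuations can defeat this bound [3, 7]. Indeed, for one slot, our recency model with the KL objective is the lottery model of Chesson and Warner [7]. Meszéna et al. [12] and Barabás et al. [4] measure the robustness of coexistence by the volume of parameters that permit it, at equilibria and on periodic orbits. We borrow this viewpoint and bound the volume for arbitrary trajectories.

We first show that the slots act as limiting factors.

**Proposition 3.1.** *Let $f$ be $\beta$-regular and $p>0$. Let $X$ maximize (1) with a relevance weight $\beta'\in(0,\beta]$.*

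*(a) Every category has $\rho_k>0$ and $|\phi(\rho_k)|\le2\beta$.*

*(b) $X$ maximizes $\sum_{i,j}w_{ij}X_{ij}$ for the fixed weights $w_{ij}=\beta'(A_{ij}+b_{k(i)})-\phi(\rho_{k(i)})$.*

*(c) Put $a_{kj}=\max_{i:k(i)=k}A_{ij}$. There are prices $\nu\in[-2\beta,4\beta]^n$ such that every category with $q_k<1/n$ satisfies*

$$\phi(\rho_k)=\max_j\big[\beta'(a_{kj}+b_k)-\nu_j\big].$$

*Proof.* If $q_k>0$ and $l\ne k$, some item of category $l$ has row sum below one. We can move a little mass from category $k$ to that item, so optimality gives $\phi(\rho_k)\le\phi(\rho_l)+2\beta$. Since $\sum_kp_k\rho_k=1$, some ratio is at least one and some ratio is at most one. Together with $\phi(0+)<-2\beta$, this proves (a). Part (b) is the first-order optimality condition.

Linear programming duality gives prices $\nu_j$ and $\zeta_i\ge0$ with $w_{ij}\le\nu_j+\zeta_i$. Equality holds when $X_{ij}>0$, and $\zeta_i=0$ when row $i$ sums to less than one. If $0<q_k<1/n$, every item of category $k$ has $\zeta_i=0$, which gives the formula in (c). Such an item shows that $\nu_j\ge-2\beta$. An item used in slot $j$ shows that $\nu_j\le4\beta$. If no such category exists, any prices will do. □

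For the KL objective, part (a) gives $q_k\ge e^{-2\beta}p_k$. Thus a frozen target would protect every interest forever.

Next we express the growth of a category in terms of $\rho_k$. Under recency,

$$\log p_{T+1,k}-\log p_{1,k}=\sum_{t\le T}\log\big(1+\eta(\rho_{t,k}-1)\big).\tag{2}$$

Under counts, put $\psi(x)=\sum_{r=1}^{x-1}1/r$ and $y_{t,k}=\psi(N_{t,k})-\psi(N_t)$. Then $\log p_{t,k}-1\le y_{t,k}\le0$. Let $I_{t,k}$ indicate that category $k$ is consumed in session $t$. The increment of $y_{t,k}$ is $I_{t,k}/N_{t,k}-1/N_t$, so

$$y_{T+1,k}-y_{1,k}=\sum_{t\le T}\eta_t(\rho_{t,k}-1)+\mu_{T,k},\qquad \mu_{T,k}=\sum_{t\le T}\frac{I_{t,k}-q_{t,k}}{N_{t,k}}.\tag{3}$$

Here $\mu_{T,k}$ is a martingale, and $\mathbb E\mu_{T,k}^2\le\mathbb E\sum_tI_{t,k}/N_{t,k}^2\le\sum_{r\ge1}r^{-2}<2$.

A surviving category must have average growth close to zero. The following theorem limits how many categories can achieve this at once. It even allows the limiting factors to be chosen freely at every time, with full knowledge of the errors.

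**Theorem 3.2 (Exclusion principle).** *Fix weights $\omega_1,\dots,\omega_T\ge0$ with sum one. Fix continuous functions $h_{t,k}:[0,1]\times[0,1]^d\to\mathbb R$ satisfying*

$$h_{t,k}(z',\theta)-h_{t,k}(z,\theta)\ge z'-z\quad(z'\ge z),\qquad |h_{t,k}(z,\theta)-h_{t,k}(z,\theta')|\le L\|\theta-\theta'\|_\infty .$$

*Let $b_1,\dots,b_c\in[0,1]$ be independent with densities at most $1/\delta$. For $\varepsilon\ge0$ and an integer $s\ge1$, the probability that some sequence $\theta_1,\dots,\theta_T$ satisfies $|\sum_t\omega_th_{t,k}(b_k,\theta_t)|\le\varepsilon$ for at least $s$ indices $k$ is at most*

$$\left[\frac{15c}{\delta s}\Big(\varepsilon+L\sqrt{d/s}\Big)\right]^s.\tag{4}$$

The bound does not depend on $T$, although there are $dT$ free parameters. The proof compares volume with a sequential Rademacher average [13], in the spirit of Urysohn's inequality between volume and mean width.

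*Proof.* Fix $s$ indices, say $1,\dots,s$. Let $\mathcal B\subseteq[0,1]^s$ be the compact set of error vectors for which some sequence satisfies all $s$ inequalities. We claim that

$$\operatorname{vol}(\mathcal B)^{1/s}\le2e\big(\varepsilon+L\sqrt{d/s}\big).\tag{5}$$

Suppose the volume is positive, and let $U$ be uniform on $\mathcal B$. Let $Z_k$ be the smallest conditional median of $U_k$ given $U_1,\dots,U_{k-1}$. The conditional distribution has a density, so $\sigma_k=\operatorname{sign}(U_k-Z_k)$ is a uniform sign given the past.

A real random variable with mean absolute value $x$ has differential entropy at most $\log(2ex)$. The chain rule for entropy and the concavity of the logarithm therefore give

$$\log\operatorname{vol}(\mathcal B)\le\sum_k\log\big(2e\,\mathbb E|U_k-Z_k|\big)\le s\log\Big(\frac{2e}s\sum_k\mathbb E|U_k-Z_k|\Big).\tag{6}$$

For a realization of $U$, take a witnessing sequence $(\theta_t)$ and put $H_k(z)=\sum_t\omega_th_{t,k}(z,\theta_t)$. The slope condition gives

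$$|U_k-Z_k|\le\sigma_k\big(H_k(U_k)-H_k(Z_k)\big)\le\varepsilon-\sigma_kH_k(Z_k).$$

With $W_t(\theta)=-\sum_k\sigma_kh_{t,k}(Z_k,\theta)$, it follows that

$$\sum_k|U_k-Z_k|\le s\varepsilon+\sum_t\omega_t\sup_\theta W_t(\theta).\tag{7}$$

Each supremum involves only $d$ parameters, and we bound it by chaining. At the center of $[0,1]^d$, the variable $W_t$ has mean zero. For $r\ge1$, link the center of each of the $2^{rd}$ dyadic cubes of side $2^{-r}$ to the center of its parent. The change in $W_t$ along a link is a sum of $s$ martingale differences, each bounded by $L2^{-r-1}$. The Azuma–Hoeffding bound on exponential moments shows that the expected maximum over these links is at most $L2^{-r-1}\sqrt{2srd\log2}$. Summing over $r$ and using continuity gives $\mathbb E\sup_\theta W_t(\theta)\le L\sqrt{sd}$.

Substituting into (7) and (6) proves (5). The errors fall in $\mathcal B$ with probability at most $\delta^{-s}\operatorname{vol}(\mathcal B)$. There are at most $(ec/s)^s$ choices of indices, and $2e^2<15$. □

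## 4 RESULTS

We now state the consequences for calibration. The upper bounds are proved in Section 5 and the lower bound in Section 6.

### 4.1 Stationary sessions

In the *stationary setting*, sessions are drawn independently from a distribution with finite support. The recommender uses the KL objective, a fixed $\beta$, and counts. Define

$$G(p)=\mathbb E\max_X\big[\beta R(X)-D_{KL}(q\|p)\big],$$

where the expectation is over one session.

**Theorem 4.1.** *In the stationary setting, $G$ has a unique maximizer $p^*$ for almost every $b$. Whenever the maximizer is unique, $p_t\to p^*$ almost surely from every initial history with full support.*

Maximizing $G$ is a rate–distortion problem. For one slot, the map $p\mapsto\mathbb Eq$ is the Blahut–Arimoto iteration [2, 5]. Our proof adapts its classical relative-entropy potential to sampled counts.

**Example 4.2.** Let $b=0$. In each session the user wants category $l$ with probability $\pi_l>0$. Items of that category have relevance one, and all others have relevance zero. Without calibration, $p_t\to\pi$. With calibration,

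$$G(p)=\sum_l\pi_l\log\big(1+(e^\beta-1)p_l\big).$$

This strictly concave program is familiar from rational inattention [6]. A category with $p_k^*>0$ maximizes $\pi_k/(1+(e^\beta-1)p_k^*)$, so it must have $\pi_k>e^{-\beta}\max_l\pi_l$. Every smaller interest disappears. For the 80/20 user this happens when $\beta\le\log4$, which includes $n=10$ and $\lambda=0.9$.

Our main result covers every session distribution in the stationary setting. Put

$$\Lambda=n^{1/3}(c/\delta)^{2/3},\qquad S=\min\Big\{c,\ \sqrt{nc/(\beta\delta)},\ \Lambda\Big\}.$$

**Theorem 4.3.** *Consider the stationary setting with $\beta\le1$.*

*(a) For $\delta$-random errors, $\mathbb E|\operatorname{supp}p^*|\le CS$, where $C$ is an absolute constant.*

*(b) Suppose $n$ is an even divisor of $c$, $\delta\le1/2$, and the errors are independent and uniform on $[0,\delta]$. Then some session distribution has $\mathbb E|\operatorname{supp}p^*|\ge S/170$.*

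### 4.2 Arbitrary sessions

The history need not converge when sessions are arbitrary, so we count the categories that remain above a vanishing threshold. Put $\gamma=(n\delta/c)^{1/3}\le1$.

**Theorem 4.4.** *Fix any sequence of sessions, either history model, and a $\beta$-regular $f$. Let the errors be $\delta$-random. In session $t$, the recommender may use any relevance weight $\beta_t\in[\beta/2,\beta]$, chosen with knowledge of the errors, all sessions, and past consumption. If*

$$\ell:=\beta\gamma\tau_T\ \ge\ \max\Big\{\gamma^{-1/2},\ \max_k\log(1/p_{1,k})\Big\},$$

*then*

$$\mathbb E\,\#\{k:p_{T+1,k}\ge e^{-\ell}\}\le C\Lambda.$$

*The constant $C$ depends only on $f$ and $\beta$. For the KL objective, $C=O(e^{4\beta})$.*

The threshold $e^{-\ell}$ decays exponentially in $T$ under recency and polynomially under counts.

### 4.3 Deterministic lists

**Theorem 4.5.** *Fix a sequence of sessions. Suppose the recommender maximizes the KL objective over integral $X$, with $\beta$ fixed.*

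*(a) Let $n\ge2c$, let relevance depend only on the session and the category, and let the errors be $\delta$-random. Under either history model and for every $K\ge2$, the expected number of categories that receive at least $K$ slots in all sufficiently late sessions is at most $C\big((c/\delta)^{2/3}+c/(\delta K)\big)$. Here $C$ depends only on $\beta$.*

*(b) Use recency, and let the number of candidates be uniformly bounded. Add fresh independent Gaussian noise of fixed positive variance to every item's score in every session. Then, almost surely, one category fills every list from some session onward.*

## 5 CONVERGENCE AND EXTINCTION

### 5.1 The long-run history

*Proof of Theorem 4.1.* The function $G$ is finite and upper semicontinuous on the simplex, so it has a maximum $V(b)$. Extend the divergence to nonnegative vectors by

$$D(q,p)=\sum_k\big(q_k\log(q_k/p_k)-q_k+p_k\big).$$

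A *policy* chooses a matrix $X$ for each session. For a fixed policy, $\mathbb ED(q,p)$ is uniquely minimized over $p\ge0$ at the probability vector $p=\mathbb Eq$. Hence

$$V(b)=\max_{\text{policy},\ p\ge0}\mathbb E\big[\beta R(X)-D(q,p)\big],\tag{8}$$

and every maximizer satisfies $p=\mathbb Eq$. The expression in (8) is affine in $b$ with gradient $\beta\,\mathbb Eq$. Thus $V$ is convex, and $\beta p$ is a subgradient of $V$ for every maximizer $p$ of $G$. A finite convex function is differentiable almost everywhere, which proves uniqueness.

Now fix $p>0$ and a session, with optimal solution $X$ and ratios $\rho$. For any other solution $X'$ with distribution $q'$, Proposition 3.1(b) gives

$$\beta R(X')-\sum_kq'_k\log\rho_k\le\beta R(X)-D_{KL}(q\|p).$$

Jensen's inequality gives

$$\sum_kq'_k\log\rho_k-D_{KL}(q'\|p^*)\le\log\sum_kp_k^*\rho_k\le\sum_kp_k^*\rho_k-1.$$

Adding these inequalities, maximizing over $X'$, and averaging over sessions yields

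$$G(p^*)-G(p)\le\sum_kp_k^*\,\mathbb E(\rho_k-1).$$

Put $Y_t=-\sum_kp_k^*y_{t,k}\ge0$. By (3), the conditional expected increment of $Y_t$ is at most $-\eta_t(G(p^*)-G(p_t))$. Hence, almost surely, $Y_t$ converges and $\sum_t\eta_t(G(p^*)-G(p_t))<\infty$.

Since $\sum_t\eta_t=\infty$, some subsequence has $G(p_t)\to G(p^*)$. By upper semicontinuity and uniqueness, it has $p_t\to p^*$. Therefore $N_{t,k}\to\infty$ whenever $p_k^*>0$. Since $\psi(x)-\log x$ converges, $y_{t,k}-\log p_{t,k}\to0$ for these categories. The convergence of $Y_t$ now implies that $D_{KL}(p^*\|p_t)$ converges. The subsequence shows that its limit is zero. □

### 5.2 The two-thirds bound

*Proof of Theorem 4.4.* On $[-2\beta,2\beta]$, define

$$g(u)=\phi^{-1}(u)-1\quad\text{(counts)},\qquad g(u)=\eta^{-1}\log\big(1+\eta(\phi^{-1}(u)-1)\big)\quad\text{(recency)}.$$

Regularity gives $1/\Gamma\le g'\le\Gamma$ for some $\Gamma\ge1$ that depends only on $f$ and $\beta$. For the KL objective, $\Gamma=e^{2\beta}$ suffices. Extend $g$ to $\mathbb R$ along its tangents at the endpoints.

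Put $\omega_t=\eta_t/\tau_T$. For $\theta=(\beta',\nu)\in[\beta/2,\beta]\times[-2\beta,4\beta]^n$, define

$$h_{t,k}(z,\theta)=\frac{2\Gamma}\beta\,g\Big(\max_j\big[\beta'(a^t_{kj}+z)-\nu_j\big]\Big).$$

After rescaling the parameter box to a unit cube, these functions satisfy the hypotheses of Theorem 3.2 with $d=n+1$ and $L=14\Gamma^2$.

Let $\theta_t$ consist of $\beta_t$ and the prices from Proposition 3.1(c). Define

$$\bar g_k=\sum_t\omega_t\,g(\phi(\rho_{t,k})),\qquad H_k=\sum_t\omega_th_{t,k}(b_k,\theta_t),\qquad v_k=\sum_t\omega_t\mathbf 1[q_{t,k}\ge1/n].$$

The arguments of $g$ in the first two sums agree when $q_{t,k}<1/n$. Otherwise they differ by at most $6\beta$. Thus

$$|H_k|\le(2\Gamma/\beta)|\bar g_k|+12\Gamma^2v_k.\tag{9}$$

Note that $\Lambda=n/\gamma^2=\gamma c/\delta$. We set aside two groups of categories.

1. Those with $v_k>\gamma$. Since $\sum_kv_k\le n$, there are at most $n/\gamma\le\Lambda$ of them.
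2. Under counts, those with $|\mu_{T,k}|>\ell$. By Chebyshev's inequality, their expected number is at most $2c/\ell^2\le2\Lambda$.

Consider any other category with $p_{T+1,k}\ge e^{-\ell}$. Its initial share is also at least $e^{-\ell}$. Equation (2) or (3) gives $\tau_T|\bar g_k|\le2\ell+1\le3\ell$, so $|\bar g_k|\le3\beta\gamma$. By (9), $|H_k|\le18\Gamma^2\gamma$.

For $s\ge\Lambda$ we have $L\sqrt{d/s}\le20\Gamma^2\gamma$. By Theorem 3.2, the probability that at least $s$ such categories exist is at most $(570\,\Gamma^2\Lambda/s)^s$. This is at most $2^{-s}$ for $s\ge1140\,\Gamma^2\Lambda$. Summing the tail and adding the two groups gives $O(\Gamma^2\Lambda)$. □

### 5.3 The square-root bound

*Proof of Theorem 4.3(a).* A category with $p_k^*>0$ eventually stays above the threshold of Theorem 4.4. Conditioning on the sessions and applying Fatou's lemma gives $\mathbb E|\operatorname{supp}p^*|=O(\Lambda)$.

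For the square-root bound, we show that once a category survives, raising its score must give it a substantial share. Put $\kappa=\beta e^{-2\beta}/8$.

**Proposition 5.1.** *Let $\beta\le1$. Suppose $p$ maximizes $G$ at $b$ and $p_k>0$. For $0<z\le1$, every maximizer $p'$ at $b+ze_k$ satisfies $p'_k\ge\kappa z/n$.*

*Proof.* Monotonicity of subgradients gives $p'_k\ge p_k$, so we may assume $p_k<e^{-2\beta}/(2n)$. Fix an optimal policy at $b$, and restrict attention to the categories in the support of $p$. Proposition 3.1(a) gives $0<nq_k<1/2$ in every session. Also $\mathbb E\rho_k=1$, because $p=\mathbb Eq$.

Fix a session and write $X$ as a mixture of lists. Each list in the mixture is optimal for the weights $w$ of Proposition 3.1(b). One of them, $M'$, contains an item $i$ of category $k$. The lists containing no such item have total probability at least $1/2$.

Let $M$ be one of the latter lists. The alternating path of $M\triangle M'$ that starts at $i$ ends at an item used only by $M$. Switching this path in both lists preserves their total weight, so both remain optimal. The new version of $M$ gains $i$ and loses one item of another category.

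Put $\epsilon=2\kappa z/n$. Apply this exchange to a common fraction $\alpha$ of the probability of each such $M$, so that the total probability affected is $n\epsilon\rho_k$. This is possible because

$$\alpha\le2n\epsilon e^{2\beta}=\beta z/2\le1.$$

Then $q_k$ increases by $\epsilon\rho_k$. Every other $q_l$ decreases by some $d_l\in[0,\alpha q_l]$, and $\sum_ld_l=\epsilon\rho_k$. Since the $w$-weight is unchanged, $\beta R$ changes by

$$\epsilon\rho_k\log\rho_k-\sum_ld_l\log\rho_l.$$

Also replace $p$ by $p+\epsilon e_k$. The $k$th term of $D$ changes by $\epsilon(\rho_k\log\rho_k-\rho_k+1)$. By $\log x\le x-1$, the $l$th term changes by at most $-d_l\log\rho_l+d_l^2/q_l$. The objective $\beta R-D$ therefore changes by at least

$$\epsilon(\rho_k-1)-\alpha\epsilon\rho_k.$$

Its expected change is at least $-\beta z\epsilon/2$. Raising $b_k$ by $z$ then adds at least $\beta z\epsilon$. By (8) and the subgradient inequality,

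$$\beta zp'_k\ge V(b+ze_k)-V(b)\ge\beta z\epsilon/2.\qquad\square$$

To finish the proof of Theorem 4.3(a), condition on all errors except $b_k$. Let $P$ be the conditional probability that $p_k^*>0$, and suppose $P>0$. Let $z_0$ be the infimum of the values $b_k\in[0,1]$ at which some maximizer has $p_k>0$. Proposition 5.1 gives $p_k^*\ge\kappa(b_k-z_0)_+/n$. The density bound gives

$$\mathbb E(b_k-z_0)_+\ge\int_0^\infty(P-x/\delta)_+\,dx=\delta P^2/2.$$

Removing the conditioning and using Jensen's inequality, we obtain

$$1=\sum_k\mathbb Ep_k^*\ge\frac{\kappa\delta}{2n}\sum_k\Pr(p_k^*>0)^2.$$

The Cauchy–Schwarz inequality now gives $\mathbb E|\operatorname{supp}p^*|\le4e^\beta\sqrt{nc/(\beta\delta)}$. □

### 5.4 Deterministic lists

*Proof of Theorem 4.5.* (a) In a given session, let category $k$ have relevance $a_k$ and receive $x_k$ slots. Up to a positive factor, the objective is

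$$\sum_k\big[\beta(a_k+b_k)x_k-x_k\log(x_k/(np_k))\big].$$

Put $\Delta(x)=x\log x-(x-1)\log(x-1)$. Since moving one slot cannot improve the objective, there is a scalar $\nu$ such that $u_k=\beta(a_k+b_k)-\nu$ satisfies

$$\Delta(x_k)\le1+u_k+\log(np_k)\le\Delta(x_k+1).$$

The left inequality is omitted when $x_k=0$. Since $1+\log(x-1)\le\Delta(x)\le1+\log x$, we get $|x_k-np_ke^{u_k}|\le1$.

Summing over $k$ and using $n\ge2c$ gives $\nu\in[-1,2\beta+1]$. If $x_k\ge K$, we also get

$$|\log\rho_k-u_k|\le2/K,\qquad p_k\ge e^{-2\beta-1}/n.$$

Use the formulas for $g$ from Section 5.2, with $\phi^{-1}=\exp$, on the interval $[-2\beta-2,2\beta+2]$. There $g'$ lies between positive constants that depend only on $\beta$. After rescaling, the functions $g(\beta(a_k^t+z)-\nu)$ satisfy Theorem 3.2 with $d=1$ and $L=O_\beta(1)$.

A category that eventually always receives at least $K$ slots has its share bounded away from zero. By (2), or by (3) and the almost sure convergence of $\mu_{T,k}$, its average growth tends to zero. For all large $T$, it therefore satisfies the inequality in Theorem 3.2 with $\varepsilon=O_\beta(1/K)$.

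By Fatou's lemma, (4) bounds the probability that at least $s$ categories behave this way. That bound is at most $2^{-s}$ once $s$ exceeds a suitable multiple of $(c/\delta)^{2/3}+c/(\delta K)$.

(b) At any time, choose a category $k$ with the largest share. Suppose it fills the next $r\ge0$ lists. Then $\log(p_k/p_l)\ge r\eta$ for every $l\ne k$.

In the following session, let $W$ be the smallest noise inside category $k$ minus the largest noise outside it. Take a list with $x\ge1$ items outside $k$, and replace them by unused items of $k$. Since entropy is at most $\log c$, the objective increases by at least

$$\frac xn\big(\beta(W-2)+r\eta-n\log c\big).$$

Thus $k$ also fills this list whenever the expression in parentheses is positive. These events are independent over $r$. Their probabilities have a positive lower bound, and their failure probabilities have a summable upper bound. Both bounds are uniform in $k$ and the starting time.

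From any time, therefore, the conditional probability that one category fills all later lists is at least a fixed positive constant. Lévy's zero–one law completes the proof. □

## 6 OPTIMALITY

We now show that Theorem 4.3(a) cannot be improved. The construction protects categories by randomly changing which of two slots each one suits best.

*Proof of Theorem 4.3(b).* Partition the slots into $n/2$ pairs. Assign each pair its own block of $B=2c/n$ categories, and label its slots $+1$ and $-1$. In each session, draw an independent uniform sign $\sigma_k$ for every category. All items of category $k$ have relevance $1$ in slot $\sigma_k$ of their pair, $3/4$ in its other slot, and $0$ elsewhere.

**One block.** First consider a block as a separate two-slot instance. Given $q$, the least mass that must occupy the less suitable slot is $|\langle\sigma,q\rangle|/2$. The best average score is therefore $1+\langle b,q\rangle-|\langle\sigma,q\rangle|/8$. The minimax theorem and the Gibbs variational formula give

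$$G(p)=\beta+\mathbb E\min_{|\theta|\le\beta/8}\log\sum_kp_ke^{\beta b_k-\theta\sigma_k}.$$

The minimizing $\theta$ is unique. Write $Z_\sigma$ for the minimized sum, and put $\rho_k=e^{\beta b_k-\theta\sigma_k}/Z_\sigma$, including for categories with $p_k=0$. Then $\partial_kG=\mathbb E\rho_k$ and $\sum_kp_k\rho_k=1$. At a maximizer $p$ we therefore have

$$\mathbb E\rho_k\le1\quad\text{for every }k.\tag{10}$$

Put $Z=\sum_kp_ke^{\beta b_k}$, $r_k=p_ke^{\beta b_k}/Z$, $Q=\langle\sigma,r\rangle$, and $u=\tanh\theta$. Then $Z_\sigma=Z(\cosh\theta-Q\sinh\theta)$. Hence $u$ is $Q$ clipped to the interval $[-\tanh(\beta/8),\tanh(\beta/8)]$, and

$$\rho_k=\frac{e^{\beta b_k}}Z\cdot\frac{1-u\sigma_k}{1-uQ}.$$

Suppose the support of $p$ has size at most $s$, where $1\le s<B$. Among the $s+1$ categories with the largest errors, some category $l$ has $p_l=0$. Its sign is independent of $u$ and $Q$. Let $J$ be the gap between the largest and the $(s+1)$st largest error. By (10),

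$$1\ge\frac{e^{\beta b_l}}Z\,\mathbb E\frac1{1-uQ}\ge e^{-\beta J}\big(1+\mathbb E[uQ]\big).$$

Since $\beta J\le1/2$, this gives $\mathbb E[uQ]\le2\beta J$.

On the other hand, $\mathbb EQ^2=\|r\|_2^2\ge1/s$ and $\mathbb EQ^4\le3(\mathbb EQ^2)^2$. By the Paley–Zygmund inequality, $|Q|\ge1/(2\sqrt s)$ with probability at least $3/16$. Since $\tanh(\beta/8)\ge\beta/9$,

$$\mathbb E[uQ]\ge\tfrac1{96}\min\{1/s,\ \beta/\sqrt s\}.$$

Uniform errors have $\mathbb EJ=\delta s/(B+1)$. Markov's inequality now gives

$$\Pr\big(|\operatorname{supp}p|\le s\big)\le192\max\{\beta\delta s^2/B,\ \delta s^{3/2}/B\}.$$

This is less than $1/2$ whenever

$$s\le s_0:=\tfrac1{60}\min\big\{B,\ \sqrt{B/(\beta\delta)},\ (B/\delta)^{2/3}\big\}.$$

The expected support size in one block is therefore at least $s_0/2$.

**Combining the blocks.** It remains to show that the full instance gains nothing by placing categories outside their own pair. In each block and session, assign the prices $\nu_{\pm1}=\beta\pm\theta+\log Z_\sigma$. We claim that every category $k$ and slot $j$ satisfy

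$$\beta(a_{kj}+b_k)\le\nu_j+\log\rho_k.\tag{11}$$

For slot $\sigma_k$ of the category's own pair, this is an equality. For the other slot, it follows from $2|\theta|\le\beta/4$. For a slot in another pair, note that every block has $e^{-\beta/8}\le Z_\sigma\le e^{\beta\delta}$. Thus $\nu_j\ge3\beta/4$ and $\log\rho_k\ge\beta(b_k-1/8-\delta)$, which proves (11).

By (11), every policy and target $p'$ for the full instance satisfy, in each session,

$$\beta R(X)-D_{KL}(q\|p')\le\frac1n\sum_j\nu_j+\sum_kq_k\log\rho_k-D_{KL}(q\|p')\le\frac1n\sum_j\nu_j+\sum_kp'_k\rho_k-1.$$

By (10), the expected right side is at most $\mathbb E\frac1n\sum_j\nu_j$, which is the average of the block optima. Running the optimal block policies side by side, each with target mass $2/n$, attains this value.

The maximizer is unique almost surely, so its support is the union of the block supports. Consequently,

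$$\mathbb E|\operatorname{supp}p^*|\ge\frac{ns_0}4\ge\frac S{120\sqrt2}\ge\frac S{170}.\qquad\square$$

## 7 LIMITATIONS

The tight bound concerns calibration in expectation, and it does not extend to all deterministic lists. For example, take one slot, errors in $[0,1/2]$, and sessions that cycle through the categories. In each session, give the current category relevance one and the others relevance zero. With equal and sufficiently large initial counts, the deterministic optimum follows the cycle forever and retains every category. Theorem 4.5(b), in turn, gives no useful bound on the time to collapse.

We assume that each item has one category and that every category has enough candidates. The user's preferences act only through the scores and the initial history. We do not model consumption outside the recommender, or scores that adapt to cancel the persistent errors.

Finally, our constants are not optimized and deteriorate for large $\beta$. The bounds are scaling laws, and they are informative when categories greatly outnumber slots, as with artists or fine-grained topics.

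## 8 CONCLUSION AND FUTURE WORK

Calibrating to a fixed target protects every interest, but calibrating to a history generated by the recommender need not. For stationary sessions, random persistent errors, and KL calibration in expectation with $\beta\le1$, we bounded the expected number of surviving interests and gave a matching construction. The two-thirds bound also holds for arbitrary sessions, for recency weighting, for every $\beta$-regular divergence, and under retuning within a factor of two.

Two questions remain open. For one slot and a fixed $\beta$, can nonstationary sessions sustain order $c^{2/3}$ categories, or does the square-root bound persist? And what is the correct bound when categories overlap, so that a rare interest can be carried by items chosen for another?
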